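\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
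\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Elliptical Mixtures with Finite Mean and Infinite Variance:\\ A Sharp Tail Condition and Stochastic Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider two generalized location-scale mixtures of elliptical distributions that differ only in their scale matrices. When covariances exist, the componentwise convex, directionally convex and completely positive orders are known to be equivalent to cone conditions on the difference of these matrices. This paper studies how far the equivalences extend when only the mean is finite. If the dimension is at least two and the skewing term is independent of the mixed radial variable $S$, as it is for elliptical vectors, each equivalence holds if and only if
$\liminf_{r\to\infty} rE[S;S>r]/E[S^2;S\le r]=0$.
Otherwise every scale matrix is dominated, in all three orders, by every sufficiently large diagonal one. For elliptical stable and Student vectors with tail index $\nu\in(1,2)$, the orders are decided by test functions that are homogeneous of degree $\nu$. For exchangeable bivariate vectors of this kind they are characterized explicitly by means of Burkholder's function from martingale theory.
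\end{abstract}

\section{Introduction and Motivation}\label{intro}

Integral stochastic orders compare random vectors through the expectations of a class of test functions. Within a parametric family one hopes to replace this comparison by a condition on the parameters. For normal vectors this was done by \citet{Muller2001}; see also \citet{MS2002}. \citet{AS2009} unified many of these results: if the test functions are those whose Hessians lie in a closed convex cone, then the means must agree and the difference of the covariance matrices must lie in the dual cone.

For elliptical vectors, \citet{Pan2016} treated the convex order. \citet{Yin2021} obtained dual cone criteria for several further orders, and \citet{AR2021} studied the supermodular and directionally convex orders by probabilistic methods. \citet{PZY2021} then introduced the generalized location-scale mixtures of elliptical (GLSE) distributions,
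\begin{equation}\label{glse}
\Y_i\overset{d}{=}\bmu+\alpha(\Z)\X_i+\beta(\Z)\bdelta,\qquad i=1,2.
\end{equation}
Here $\alpha,\beta\ge0$, and $\X_1,\X_2$ are centered elliptical vectors, independent of $\Z$, with a common generator and scale matrices $\Sig_1,\Sig_2$. For the componentwise convex, directionally convex and completely positive orders, their Theorems 4.10, 4.11 and 4.17 give
\begin{equation}\label{criteria}
\begin{aligned}
\Y_1\le_{ccx}\Y_2&\iff \Sig_2-\Sig_1\text{ is diagonal and nonnegative},\\
\Y_1\le_{dcx}\Y_2&\iff \Sig_2-\Sig_1\text{ has nonnegative entries},\\
\Y_1\le_{cop}\Y_2&\iff \Sig_2-\Sig_1\text{ is completely positive}.
\end{aligned}
\end{equation}

In \citet{Yin2021} and \citet{PZY2021}, necessity is proved with quadratic test functions, under a standing convention that expectations exist. These proofs therefore need a finite variance, whereas heavy tails are a main reason for using elliptical models. One might expect the restriction to be technical. It is so for the convex order of elliptical vectors, where $|\mathbf a^T\x|$ can replace $(\mathbf a^T\x)^2$, and \citet{CW2025} have shown that several classical convex order bounds do not even need a finite mean. We know of no earlier result that decides the question for \eqref{criteria}.

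The restriction turns out to be essential. Write $t_\nu(\Sig)$ for the centered Student distribution with $\nu$ degrees of freedom. We shall see that
\begin{equation}\label{introex}
t_{3/2}\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\ \le_{ccx}\ t_{3/2}\begin{pmatrix}4&0\\0&4\end{pmatrix}\qquad\text{for every }\rho\in(-1,1).
\end{equation}
For $\rho>0$ this violates all three lines of \eqref{criteria}. With two degrees of freedom the variance is still infinite, and yet \eqref{criteria} is true.

We prove three main results. Theorem \ref{tail} gives a necessary and sufficient tail condition for \eqref{criteria} in every dimension $n\ge2$, assuming a finite mean and a skewing term independent of the mixed radial variable. Theorem \ref{homog} concerns elliptical stable and Student vectors of index $\nu\in(1,2)$, for which the condition fails, and reduces the three orders to homogeneous test functions. Theorem \ref{bivariate} solves the reduced problem for exchangeable bivariate vectors.

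The extremal test function in the last result is, up to a linear change of variables and a constant factor, the one used by \citet{Burk1988} to prove his sharp $L^p$ inequality for martingale transforms \citep{Burk1984}. It is also known in analysis that measures with power tails can satisfy Jensen's inequality for separately convex functions while favouring one diagonal; see the laminates of \citet{BSV2013}. Those measures are constructed for the purpose, whereas here both distributions are prescribed. Our comparison of stable laws uses the interpolation method of \citet{HPS1998}; see also \citet{BR2007}.

Section \ref{prelim} collects notation and two lemmas, and Section \ref{model} describes the models. The ordering results are proved in Section \ref{results} and applied in Section \ref{apps}. Section \ref{concl} lists the cases left open.

\section{Preliminaries}\label{prelim}

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, $H_f$ is the Hessian of $f$, and $E[\xi;A]=E[\xi\mathbf 1_A]$. Scale matrices are positive definite, $\A_i=\Sig_i^{1/2}$, and $a_0$ is the larger of the operator norms of $\A_1$ and $\A_2$. The constant $C$ may change from line to line.

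\subsection{Elliptical distributions}

A centered elliptical vector with scale matrix $\Sig$ can be written as $R\Sig^{1/2}\U$. Here $\U$ is uniform on the unit sphere, and $R\ge0$ is independent of $\U$ with a law determined by the generator.

The elliptical $\nu$-stable law, $1<\nu<2$, has characteristic function $\exp(-(\mathbf t^T\Sig\mathbf t)^{\nu/2})$. Its density is positive and continuous, and for $\Sig=\mathbf I$ it is asymptotic to a positive multiple of $|\x|^{-n-\nu}$ \citep{BG1960}. Its L\'evy measure is
\begin{equation}\label{levy}
c_{n,\nu}\int_0^\infty P(s\Sig^{1/2}\U\in\cdot\,)\,s^{-1-\nu}ds,
\end{equation}
with $c_{n,\nu}>0$ independent of $\Sig$ \citep[Section 14]{Sato1999}.

\subsection{Integral Stochastic Orders}

Let $\cC_{dcx}\subset\cC_{cop}\subset\cC_{ccx}$ be the cones of symmetric matrices that are, respectively, entrywise nonnegative, copositive, and nonnegative on the diagonal. The symbol $\star$ stands for any of the three labels. The conditions in \eqref{criteria} say that $\Sig_2-\Sig_1$ lies in the dual cone
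$\cC_\star^*=\{\mathbf D:\tr(\mathbf D\mathbf Q)\ge0\text{ for all }\mathbf Q\in\cC_\star\}$.

\begin{definition}
Let $\cF_\star$ consist of the continuous $f:\R^n\to\R$ such that $H_f\in\cC_\star$ in the sense of distributions, that is, $\int fH_\varphi\in\cC_\star$ for all nonnegative $\varphi\in C_c^\infty$. We write $\Y_1\le_\star\Y_2$ if $Ef(\Y_1)\le Ef(\Y_2)$ for all $f\in\cF_\star$ for which both expectations are finite.
\end{definition}

Thus $\cF_{ccx}$ and $\cF_{dcx}$ are the usual componentwise convex and directionally convex functions, and $\le_{ccx}$ implies the other two orders. Each $\cF_\star$ is a convex cone. It is closed under mollification, locally uniform limits, permutations of coordinates, and the substitutions $\x\mapsto\mathbf w+s\x$ with $s\in\R$. Our necessity proofs use only Lipschitz test functions, which are uniform limits of their mollifications. Hence the results are unchanged if test functions are required to be smooth.

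The first lemma is the identity of \citet{Yin2021} for a constant radius.

\begin{lemma}\label{identity}
Let $\mathbf D=\Sig_2-\Sig_1$, $\A(t)=(\Sig_1+t\mathbf D)^{1/2}$, and let $\widetilde\U$ be uniform on the unit ball. For $f\in C^2$,
\[
Ef(\A_2\U)-Ef(\A_1\U)=\frac1{2n}\int_0^1E\tr\big(\mathbf DH_f(\A(t)\widetilde\U)\big)\,dt .
\]
Consequently $Ef(\A_1\U)\le Ef(\A_2\U)$ whenever $\mathbf D\in\cC_\star^*$ and $f\in\cF_\star$.
\end{lemma}

\begin{proof}
By the divergence theorem, the derivative of $Ef(\A(t)\U)$ is $n^{-1}E\tr(\dot\A H_f(\A\widetilde\U)\A)$. Moreover $\A\dot\A+\dot\A\A=\mathbf D$. The last assertion follows by mollification.
\end{proof}

The second lemma cuts off a test function and repairs the cutoff with a function of linear growth. Put $M_f(r)=\sup_{|\x|\le r}|f(\x)|$.

\begin{lemma}\label{trunc}
There are a constant $L$ and smooth nonnegative functions $\chi$ and $w$, depending only on $n$, with the following properties.
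\begin{enumerate}
\item The function $\chi$ has compact support, $w$ has bounded first and second derivatives, and $\chi=1$, $w=0$ on the unit ball.
\item For all $f\in\cF_\star$ and $r>0$, the function
\[
f_r(\x)=\chi(\x/r)f(\x)+M_f(Lr)\,w(\x/r)
\]
is Lipschitz and belongs to $\cF_\star$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a basis $\mathbf a_1,\dots,\mathbf a_n$ of unit vectors with strictly positive entries. Choose a smooth convex $\zeta$ that vanishes on $[-1,1]$, has $\zeta''>0$ elsewhere, and has $\zeta',\zeta''$ bounded. The Hessian of $w_0(\x)=\sum_k\zeta(\mathbf a_k^T\x)$ has nonnegative entries. These are strictly positive outside the compact set $K_0=\{\max_k|\mathbf a_k^T\x|\le1\}$, which contains the unit ball. Let $\chi=1$ near $K_0$, with support in $\{|\x|\le L-1\}$.

By scaling we may take $r=1$ and $M_f(L)=1$. Convexity in each variable gives $|\partial_kf|\le2$ on the support of $\chi$. Therefore
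\[
H_{\chi f}-\chi H_f=\nabla\chi\nabla f^T+\nabla f\nabla\chi^T+fH_\chi
\]
is bounded independently of $f$, and it vanishes outside a fixed compact set disjoint from $K_0$. If $w$ is a large multiple of $w_0$, then $H_{f_1}-\chi H_f$ lies in $\cC_{dcx}\subset\cC_\star$.
\end{proof}

If $f$ is positively homogeneous of degree $p$, then $f_r(\x)=r^pf_1(\x/r)$.

\section{Heavy-Tailed Mixtures of Elliptical Distributions}\label{model}

In \eqref{glse}, put $S=\alpha(\Z)R$ and $\W=\bmu+\beta(\Z)\bdelta$, so that
\[
\Y_i\overset d=\W+S\A_i\U,\qquad i=1,2.
\]
We use the following two settings.

\begin{assumption}\label{indep}
The variable $S$ is independent of $\W$, $0<ES<\infty$, and $E|\W|<\infty$.
\end{assumption}

The independence holds when $\bdelta=\mathbf 0$, when $\alpha$ is constant, and whenever $\alpha(\Z)$ and $\beta(\Z)$ are independent. No density is required.

\begin{assumption}\label{stable}
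The vectors $\X_i$ are elliptical $\nu$-stable with $1<\nu<2$, $\bdelta=\mathbf 0$, and $0<E\alpha(\Z)^\nu<\infty$.
\end{assumption}

In this case $r^\nu P(R>r)$ is bounded and has a positive limit. Dominated convergence then gives
\begin{equation}\label{power}
P(S>r)\sim c_0r^{-\nu}\quad(r\to\infty)\qquad\text{for some }c_0>0.
\end{equation}
A standard type of Mellin transform computation shows that Student vectors are included.

\begin{lemma}\label{student}
Student vectors with $\nu\in(1,2)$ degrees of freedom, common location $\bmu$ and scale matrices $\Sig_i$ have a representation \eqref{glse} satisfying Assumption \ref{stable}.
\end{lemma}

\begin{proof}
Put $a=\nu/2$. Let $\xi_1$ be positive stable with $Ee^{-s\xi_1}=e^{-s^a}$, let $\xi_2$ be gamma with shape $a$ and unit scale, and let $\boldsymbol G\sim N_n(\mathbf 0,\Sig)$ be independent of both. Then $\sqrt{2\xi_1}\,\boldsymbol G$ is elliptical $\nu$-stable and $\sqrt{a/\xi_2}\,\boldsymbol G$ is Student. For $s\ge0$ we have $E\xi_1^{-s}=\Gamma(1+s/a)/\Gamma(1+s)$ and $E\xi_2^s=\Gamma(a+s)/\Gamma(a)$. Malmst\'en's formula
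\[
\log\frac{\Gamma(u+s)}{\Gamma(u)}=\frac{\Gamma'(u)}{\Gamma(u)}s+\int_0^\infty(e^{-st}-1+st)\frac{e^{-ut}}{t(1-e^{-t})}\,dt
\]
gives, for some real $c$,
\[
\log\frac{E\xi_2^s}{E\xi_1^{-s}}=cs+\int_0^\infty(e^{-st}-1+st)\,\frac{e^{-t}-e^{-2at}}{t(1-e^{-t})(1-e^{-at})}\,dt .
\]
The last fraction is positive because $2a>1$. It is $O(t^{-2})$ at zero and $O(e^{-t})$ at infinity. Hence the right side equals $\log Ee^{-s\xi_3}$ for an infinitely divisible variable $\xi_3$, and $Ee^{a\xi_3}<\infty$ because $a<1$ \citep[Theorem 25.3]{Sato1999}. Take $\xi_3$ independent of the other variables. Uniqueness of Mellin transforms gives $1/\xi_2\overset d=\xi_1e^{\xi_3}$, so $\alpha(\Z)=(ae^{\xi_3}/2)^{1/2}$ has the required properties.
\end{proof}

\section{Stochastic Ordering Results}\label{results}

Write $V(r)=E[S^2;S\le r]$ and $T(r)=rE[S;S>r]$. The tail condition is
\begin{equation}\label{T}
\liminf_{r\to\infty}\frac{T(r)}{V(r)}=0.\tag{T}
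\end{equation}
It resembles L\'evy's criterion for partial attraction to the normal law, which has $r^2P(S>r)$ in place of $T(r)$.

If $ES^2<\infty$, then $T(r)\to0$ and \eqref{T} holds. If \eqref{T} fails, there is a finite $K$ with
\begin{equation}\label{K}
V(r)\le KT(r)\qquad\text{for all }r>0.
\end{equation}
For large $r$ this is immediate. For $r\le r_0$, use $V(r)\le rr_0$ and $T(r)\ge rE[S;S>r_0]>0$.

\begin{remark}\label{examples}
Condition \eqref{T} holds if $ES^p<\infty$ for every $p<2$, as for the Student law with two degrees of freedom. It fails under \eqref{power}. It also holds for some laws with $ES^p=\infty$ for every $p>1$, so it is not equivalent to the finiteness of any moment. These facts are proved in the Appendix.
\end{remark}

\begin{theorem}\label{tail}
Let Assumption \ref{indep} hold.
\begin{enumerate}
\item If \eqref{T} holds, then $\Y_1\le_\star\Y_2$ if and only if $\Sig_2-\Sig_1\in\cC_\star^*$.
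\item If \eqref{T} fails, there is a constant $c$, depending only on $n$ and the law of $S$, such that $\Y_1\le_{ccx}\Y_2$ whenever $\Sig_2$ is diagonal and $\sigma_{2,kk}\ge c\,\sigma_{1,kk}$ for all $k$.
\end{enumerate}
Hence each equivalence in \eqref{criteria} is valid for all pairs of scale matrices if and only if \eqref{T} holds.
\end{theorem}

\begin{proof}
1. Sufficiency follows from Lemma \ref{identity} by conditioning on $(S,\W)$.

For necessity, fix $\mathbf Q\in\cC_\star$, put $q(\x)=\x^T\mathbf Q\x$, and let $f=q_{(a_0+2)r}$ be its truncation from Lemma \ref{trunc}. Then $|\nabla f|\le Cr$ and $\|H_f\|\le C$, with $C$ independent of $r$. By the first bound and by Lemma \ref{identity}, the difference
\[
\Delta(s,\mathbf w)=Ef(\mathbf w+s\A_2\U)-Ef(\mathbf w+s\A_1\U)
\]
satisfies $|\Delta|\le C\min(rs,s^2)$. For $s\le r$ and $|\mathbf w|\le r$ it equals $s^2\tr(\mathbf D\mathbf Q)/n$, where $\mathbf D=\Sig_2-\Sig_1$. By independence,
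\[
0\le E\Delta(S,\W)\le\frac{\tr(\mathbf D\mathbf Q)}nV(r)P(|\W|\le r)+CV(r)P(|\W|>r)+CT(r).
\]
Divide by $V(r)$ and let $r\to\infty$ along a sequence given by \eqref{T}. This yields $\tr(\mathbf D\mathbf Q)\ge0$.

2. Take $K$ from \eqref{K}, choose $u_0\in(0,1)$ with $P(\min_k|U_k|\ge u_0)\ge1/2$, and set
\[
\sqrt c=2^{n+1}n^2(K+1)/u_0 .
\]
By conditioning we may assume $\W=\mathbf 0$. By rescaling the coordinates we may assume $\Sig_2=c\mathbf I$ and $\sigma_{1,kk}\le1$, so that $\Y_1\in[-S,S]^n$. Let $f\in\cF_{ccx}$ be integrable under both laws. These laws are symmetric, so we may take $f$ even with $f(\mathbf 0)=0$.

\emph{Step 1: a lower bound for $Ef(\Y_2)$.} Let $\boldsymbol\varepsilon$ be uniform on $\{-1,1\}^n$, and put
\[
\bar f(\x)=Ef(\varepsilon_1x_1,\dots,\varepsilon_nx_n),\qquad m(r)=Ef(r\boldsymbol\varepsilon).
\]
The function $\bar f$ is even and convex in each variable. It is therefore nondecreasing in each $|x_k|$, and nonnegative. Let $\mathbf z_k=r(\mathbf e_1+\dots+\mathbf e_k)$ and $\mathbf z_0=\mathbf 0$. For some $k$ we have $\bar f(\mathbf z_k)-\bar f(\mathbf z_{k-1})\ge m(r)/n$. Convexity in $x_k$ gives
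\begin{equation}\label{growth}
m(\lambda r)\ge\bar f(\mathbf z_{k-1}+\lambda r\mathbf e_k)\ge\frac\lambda n\,m(r),\qquad\lambda\ge1.
\end{equation}
It follows that
\begin{equation}\label{lower}
\infty>Ef(\Y_2)=E\bar f(\sqrt c\,S\U)\ge\tfrac12Em(\sqrt c\,u_0S)\ge2^nn(K+1)Em(S).
\end{equation}

\emph{Step 2: a Hardy inequality.} Put $N(r)=r^2\int_r^\infty m(t)t^{-3}dt$ and $N(0)=0$. The function $\ell(r)=\sup_{0<t\le r}m(t)/t$ is continuous and nondecreasing, and $m(r)\le r\ell(r)\le nm(r)$ by \eqref{growth}. We claim that
\[
E\Big[S^2\int_S^\infty\ell(t)t^{-2}dt\Big]\le(K+1)E[S\ell(S)],
\]
where both integrands are taken to be zero on $\{S=0\}$. Since $\ell$ is a mixture of indicators of half-lines $(u,\infty)$, it suffices to check these. For $u>0$ the inequality reads $(V(u)+T(u))/u\le(K+1)T(u)/u$, which is \eqref{K}. For $u=0$ it is trivial. Thus
\begin{equation}\label{hardy}
EN(S)\le n(K+1)Em(S)<\infty .
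\end{equation}
In particular the integral defining $N$ converges, and $m(r)\le2N(r)=o(r^2)$.

\emph{Step 3: interpolation on cubes.} For $J\subset\{1,\dots,n\}$ write $\x^J=\prod_{k\in J}x_k$ and $\kappa_J(r)=r^{-|J|}E[\boldsymbol\varepsilon^Jf(r\boldsymbol\varepsilon)]$. As $f$ is even, $\kappa_J=0$ for odd $|J|$. The polynomial
\[
\Pi_r(\x)=m(r)+\sum_{|J|\ge2}\kappa_J(r)\x^J
\]
is affine in each variable and agrees with $f$ at the vertices of $[-r,r]^n$. Hence $f\le\Pi_r$ on this cube.

For $s>r$, the variable $\Pi_s(r\boldsymbol\varepsilon)-f(r\boldsymbol\varepsilon)$ is nonnegative and has mean $m(s)-m(r)$. Multiplying it by $\boldsymbol\varepsilon^J$ and taking expectations, we get
\[
r^{|J|}|\kappa_J(s)-\kappa_J(r)|\le m(s)-m(r).
\]
These functions are locally Lipschitz, so $|\kappa_J'(r)|\le m'(r)r^{-|J|}$ almost everywhere. For $|J|\ge2$ the limit $\kappa_J(\infty)$ therefore exists, and integration by parts gives
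\[
r^{|J|}|\kappa_J(r)-\kappa_J(\infty)|\le r^2\int_r^\infty m'(t)t^{-2}dt\le2N(r).
\]
There are $2^{n-1}$ sets $J$ of even size. With $\Pi(\x)=\sum_{|J|\ge2}\kappa_J(\infty)\x^J$, we obtain
\begin{equation}\label{upper}
f\le\Pi+2^nN(r)\qquad\text{on }[-r,r]^n .
\end{equation}

\emph{Step 4: the polynomial $\Pi$ vanishes.} Otherwise its leading homogeneous part has degree at least two and mean zero on the sphere. That part is then at most $-2\epsilon<0$ on a spherical cap. By \eqref{upper}, $f(r\mathbf u)\le-\epsilon r^2$ for $\mathbf u$ in the cap and all large $r$. Since $ES^2=\infty$, this contradicts $E|f(\Y_2)|<\infty$.

Now \eqref{upper}, \eqref{hardy} and \eqref{lower} give $Ef(\Y_1)\le2^nEN(S)\le Ef(\Y_2)$.

For the last assertion, apply part 2 with $\sigma_{1,12}>0$. All three orders hold, but $\Sig_2-\Sig_1$ has a negative entry and so lies in none of the dual cones.
\end{proof}

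For stable and Student vectors, the role of quadratic forms passes to functions of degree $\nu$. Let $\cH_\star$ be the set of $F\in\cF_\star$ with $F(s\x)=|s|^\nu F(\x)$ for all $s\in\R$.

\begin{theorem}\label{homog}
Under Assumption \ref{stable}, $\Y_1\le_\star\Y_2$ if and only if
\begin{equation}\label{H}
EF(\A_1\U)\le EF(\A_2\U)\qquad\text{for all }F\in\cH_\star .
\end{equation}
In particular, the ordered pairs of scale matrices are the same for stable and Student vectors with the same $\nu\in(1,2)$.
\end{theorem}

\begin{proof}
We may take $\bmu=\mathbf 0$. Suppose that the order holds, and let $F\in\cH_\star$. Its truncation satisfies $|F_r(\x)|\le Cr^{\nu-1}|\x|$, so
\[
EF_{a_0r}(\Y_i)=E[S^\nu;S\le r]\,EF(\A_i\U)+O\big(r^{\nu-1}E[S;S>r]\big).
\]
By \eqref{power}, the error is bounded and $E[S^\nu;S\le r]\to\infty$. This proves \eqref{H}.

Conversely, assume \eqref{H}. By conditioning on $\Z$, it suffices to prove $\X_1\le_\star\X_2$. Let $f\in\cF_\star$ be integrable under both laws, so that $\int|f|(1+|\x|)^{-n-\nu}d\x<\infty$. By componentwise convexity, $f(\x)$ is at most the average of $f$ over $\x+[-r,r]^n$. Dominated convergence gives
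\[
\sup_{[-r,r]^n}f\le(2r)^{-n}\int_{[-2r,2r]^n}|f|=o(r^\nu).
\]
Also $f(\mathbf 0)\le Ef(\varepsilon_1x_1,\dots,\varepsilon_nx_n)$, so $f\ge2^nf(\mathbf 0)-(2^n-1)\sup_{[-r,r]^n}f$ on $[-r,r]^n$. Thus $M_f(r)=o(r^\nu)$. Since $Ew(\X_i/r)=O(r^{-\nu})$, we get $Ef_r(\X_i)\to Ef(\X_i)$. We may therefore assume that $f$ is Lipschitz. After mollification, we may assume that it is smooth with bounded first and second derivatives.

For fixed $\x$, the integral
\[
F^{\x}(\mathbf z)=\int_0^\infty\big(f(\x+s\mathbf z)+f(\x-s\mathbf z)-2f(\x)\big)s^{-1-\nu}ds
\]
converges locally uniformly in $\mathbf z$ and defines a member of $\cH_\star$. Let $\X_1(t),\X_2(t)$ be independent L\'evy processes with $\X_i(1)\overset d=\X_i$. By \eqref{levy}, their generators are given by $\mathcal L_if(\x)=\frac12c_{n,\nu}EF^{\x}(\A_i\U)$. These functions are bounded and continuous, and $\mathcal L_1f\le\mathcal L_2f$ by \eqref{H}. The processes are integrable, so Dynkin's formula applies and gives
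\[
\frac d{dt}Ef\big(\X_1(1-t)+\X_2(t)\big)=E(\mathcal L_2f-\mathcal L_1f)\big(\X_1(1-t)+\X_2(t)\big)\ge0 .
\]
Integration over $[0,1]$ completes the proof. The last assertion follows from Lemma \ref{student}.
\end{proof}

We now solve \eqref{H} for $n=2$ and
\begin{equation}\label{exch}
\Sig_i=\sigma_i^2\begin{pmatrix}1&\rho_i\\ \rho_i&1\end{pmatrix},\qquad\sigma_i>0,\quad|\rho_i|<1.
\end{equation}
After rescaling a coordinate, this covers all pairs of scale matrices with proportional diagonals.

It suffices to consider symmetric test functions, $F(x,y)=F(y,x)$. Such an $F\in\cH_\star$ is determined by its \emph{profile} $g(t)=F(1,t)$, $-1\le t\le1$. By homogeneity, $EF(\A_i\U)$ is a fixed multiple of the expectation of $F$ under $N_2(\mathbf 0,\Sig_i)$. Substituting $y=tx$ on the sector $x>|y|$ and integrating out $x$, we find
\begin{equation}\label{weight}
EF(\A_i\U)=c_\nu\sigma_i^\nu I_{\rho_i}(g),\qquad I_\rho(g)=\int_{-1}^1g\,\omega_\rho\,dt,\qquad
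\omega_\rho(t)=\frac{(1-\rho^2)^{(\nu+1)/2}}{(1-2\rho t+t^2)^{(\nu+2)/2}},
\end{equation}
with $c_\nu>0$. The ratio
\[
\Lambda(t)=\frac{\sigma_2^\nu\omega_{\rho_2}(t)}{\sigma_1^\nu\omega_{\rho_1}(t)}
\]
is a positive multiple of $((1-\rho_1u)/(1-\rho_2u))^{(\nu+2)/2}$, where $u=2t/(1+t^2)$. It is therefore strictly decreasing if $\rho_1>\rho_2$, and strictly increasing if $\rho_1<\rho_2$.

Put $\theta=2/\nu-1\in(0,1)$ and define the profiles
\[
b(t)=\theta+t,\qquad\tilde b(t)=|t|^{\nu-1}(1+\theta|t|),\qquad b_\gamma=\max(b,-\gamma\tilde b)\quad(0\le\gamma\le1).
\]
Note that $b_0=\max(b,0)$, and that $b_1=b$ because $\tilde b(t)\ge|t|$. Let $B$, $\tilde B$ and $B_\gamma$ be the corresponding symmetric, even, $\nu$-homogeneous functions. The first of them,
\[
B(x,y)=\nu^{-1}\max(|x|,|y|)^{\nu-1}\big(|x+y|-(\nu-1)|x-y|\big),
\]
is Burkholder's function, whose componentwise convexity is classical. We need slightly more.

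\begin{lemma}\label{burk}
For $0\le\gamma\le1$, we have $B_\gamma\in\cH_{dcx}$.
\end{lemma}

\begin{proof}
On $x>|y|$ we have $B=x^{\nu-1}(\theta x+y)$, and so
\[
B_{xx}=(\nu-1)(2-\nu)x^{\nu-3}(x-y),\qquad B_{xy}=(\nu-1)x^{\nu-2},\qquad B_{yy}=0 .
\]
At $y=x$ we have $B_x=B_y$, so by symmetry $B$ is $C^1$ across the diagonal. At $y=-x$ we have $B_x+B_y=(4-2\nu)x^{\nu-1}>0$, so $B$ has a convex kink along the antidiagonal.

On $x>-y>0$ we have $\tilde B=|y|^{\nu-1}(x+\theta|y|)$, and so
\[
\tilde B_{xx}=0,\qquad-\tilde B_{xy}=(\nu-1)|y|^{\nu-2},\qquad-\tilde B_{yy}=(\nu-1)(2-\nu)|y|^{\nu-3}(x-|y|).
\]
At $y=-x$ we have $\tilde B_x+\tilde B_y=0$, so $\tilde B$ is $C^1$ across the antidiagonal.

The profiles $b_\gamma$ and $b$ agree on $[-\theta,1]$. By analyticity, the maximum defining $b_\gamma$ switches only finitely often on $[-1,-\theta]$. Thus $B_\gamma$ consists of finitely many smooth pieces with entrywise nonnegative Hessians. Its kinks are convex and lie on rays of negative slope. Each kink contributes a positive measure times $\mathbf v\mathbf v^T$ to the Hessian, where the normal $\mathbf v$ has positive entries. The origin contributes nothing, because the gradient is bounded near it.
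\end{proof}

The next lemma shows that these profiles cross the others only once, in the sense needed below.

\begin{lemma}\label{cross}
Let $g$ be the profile of a symmetric $F\in\cH_{ccx}$.
\begin{enumerate}
\item If $t_0\in(-\theta,1]$ and $\lambda=g(t_0)/b(t_0)$, then $(t-t_0)(g(t)-\lambda b(t))\le0$ on $[-1,1]$.
\item If $g(1)\ge0$, there is $t_1\in[-1,-\theta]$ such that $g<0$ on $[-1,t_1)$ and $g\ge0$ on $[t_1,1]$.
\item If $g(1)\ge0$ and $g(t_0)<0$, there are $\lambda>0$ and $\gamma\in(0,1]$ such that $(t-t_0)(g(t)-\lambda b_\gamma(t))\ge0$ on $[-1,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ be either $F(1,\cdot)$ or $F(\cdot,-1)$. It is convex and satisfies $h(x)=x^\nu h(1/x)$ for $x>0$. Hence $h'(1-)+h'(1+)=\nu h(1)$. By convexity, $\tau(x)=h(x)-(x+\theta)h'(x)$ is nonincreasing on $(-\theta,\infty)$. Since $(1+\theta)\nu=2$, we also have $\tau(1-)+\tau(1+)=0$. Therefore $\tau\ge0$ on $(-\theta,1)$ and $\tau\le0$ on $(1,\infty)$. It follows that $h(x)/(x+\theta)$ is nonincreasing on $(-\theta,1]$ and nondecreasing on $[1,\infty)$.

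1. Take $h=F(1,\cdot)$. The monotonicity of $g/b$ gives $g\le\lambda b$ on $[t_0,1]$. The convex function $g-\lambda b$ vanishes at $t_0$, where its left derivative is $-\tau(t_0-)/b(t_0)\le0$. It is therefore nonnegative on $[-1,t_0]$.

2. Part 1 with $t_0=1$ gives
\begin{equation}\label{minor}
g\ge\frac{g(1)}{1+\theta}\,b\qquad\text{on }[-1,1].
\end{equation}
Thus $g\ge0$ on $[-\theta,1]$. Next take $h=F(\cdot,-1)$. For $x\ge1$ and $t=-1/x$ we have $h(x)/(x+\theta)=g(t)/\tilde b(t)$. So $g/\tilde b$ is nondecreasing on $[-1,0)$, and the claim follows.

3. By \eqref{minor}, $g(1)>0$ and $t_0<-\theta$. After dividing by $\lambda=g(1)/(1+\theta)$, we may assume $g\ge b$. Put $\gamma=-g(t_0)/\tilde b(t_0)$, which lies in $(0,1]$ because $b\ge-\tilde b$. The monotonicity of $g/\tilde b$ gives $g\le-\gamma\tilde b\le b_\gamma$ on $[-1,t_0]$, and $g\ge-\gamma\tilde b$ on $[t_0,0)$. Together with $g\ge b$, this shows that $g\ge b_\gamma$ on $[t_0,1]$.
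\end{proof}

Consider the two conditions
\begin{equation}
\sigma_1^\nu I_{\pm\rho_1}(b_\gamma)\le\sigma_2^\nu I_{\pm\rho_2}(b_\gamma)\qquad\text{for all }\gamma\in[0,1].\tag{$\mathrm B_\pm$}
\end{equation}

\begin{theorem}\label{bivariate}
Let Assumption \ref{stable} and \eqref{exch} hold. The following statements are true:
\begin{enumerate}
\item $\Y_1\le_{dcx}\Y_2$ if and only if $(\mathrm B_+)$ holds and $\sigma_1\le\sigma_2$.
\item $\Y_1\le_{cop}\Y_2$ if and only if $(\mathrm B_+)$ holds and $\sigma_1^2(1-\rho_1)\le\sigma_2^2(1-\rho_2)$.
\item $\Y_1\le_{ccx}\Y_2$ if and only if $(\mathrm B_+)$ and $(\mathrm B_-)$ hold.
\end{enumerate}
\end{theorem}

\begin{proof}
For necessity, apply Theorem \ref{homog} to $B_\gamma$ and, respectively, to $|x|^\nu$, $|x-y|^\nu$ and $B_\gamma(x,-y)$.

For sufficiency, let $g$ be the profile of a symmetric $F\in\cH_\star$. Put $J_i=\sigma_i^\nu I_{\rho_i}(g)$ and $\eta=\sigma_2^\nu\omega_{\rho_2}-\sigma_1^\nu\omega_{\rho_1}$. We must show that $J_2-J_1=\int g\eta\ge0$.

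We may assume $g(1)\ge0$. In parts 1 and 2 this is automatic, because $F$ is even and convex along the diagonal. In part 3 we have $g(1)+g(-1)\ge2F(1,0)\ge0$, and the hypotheses are invariant under $y\mapsto-y$.

\emph{Case 1: $\rho_1>\rho_2$.} Since $\Lambda$ is strictly decreasing, there is a unique $t_0\in[-1,1]$ with $(t-t_0)\eta(t)<0$ for $t\ne t_0$. Condition $(\mathrm B_+)$ with $\gamma=0$ forces $t_0>-\theta$. By Lemma \ref{cross}(2), $g(t_0)\ge0$. Lemma \ref{cross}(1) and $(\mathrm B_+)$ with $\gamma=1$ now give
\begin{equation}\label{case1}
\int g\eta\ge\frac{g(t_0)}{b(t_0)}\int b\eta\ge0 .
\end{equation}

In the remaining cases $\rho_1\le\rho_2$, and we choose $t_0\in[-1,1]$ with $(t-t_0)\eta(t)\ge0$ for all $t$.

\emph{Case 2: $\rho_1\le\rho_2$ and $g(t_0)<0$.} Lemma \ref{cross}(3) and $(\mathrm B_+)$ give $\int g\eta\ge\lambda\int b_\gamma\eta\ge0$.

\emph{Case 3: $\rho_1\le\rho_2$ and $g(t_0)\ge0$.} The point $t_1$ of Lemma \ref{cross}(2) satisfies $t_1\le t_0$. Since $g\cdot(\Lambda-\Lambda(t_1))\ge0$, we have $J_2\ge\Lambda(t_1)J_1$. If $J_1<0$, then $-1<t_1\le t_0$. Hence $\Lambda(t_1)\le1$ and $J_2\ge J_1$.

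Suppose then that $J_1\ge0$, so that $I_{\rho_2}(g)\ge0$. If $\rho_1=\rho_2$, then $(\mathrm B_+)$ with $\gamma=0$ gives $\sigma_1\le\sigma_2$, and we are done. Let $\rho_1<\rho_2$.

In parts 1 and 2, decrease $\sigma_2$ until the second stated condition is an equality. This does not increase $J_2$. In part 1, $\Sig_2-\Sig_1$ then has nonnegative entries. In part 2, it is a nonnegative multiple of $(1,1)^T(1,1)$ and so is completely positive. In both cases Lemma \ref{identity} gives $J_2\ge J_1$.

In part 3, replace $g(t)$ by $g(-t)$ and $\rho_i$ by $-\rho_i$, and repeat Case 1 with $(\mathrm B_-)$. That argument used $g(1)\ge0$ only to show that $g$ is nonnegative at the crossing point, which is now assumed.
\end{proof}

\section{Some Applications}\label{apps}

In this section Assumption \ref{stable} and \eqref{exch} are in force. The results therefore apply to bivariate stable and Student vectors with $1<\nu<2$.

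\subsection{A Critical Correlation}

With finite variance, the componentwise convex order allows no change in the off-diagonal entry of the scale matrix. Here such a change can be paid for by a larger scale, but only up to a point.

Let $\Phi(\rho)=I_\rho(b)$ and $e_\nu(\rho)=\int t\omega_\rho\,dt/\int\omega_\rho\,dt$. The function $e_\nu$ is odd, and it is strictly increasing by the monotonicity of $\Lambda$. It tends to $1$ as $\rho\to1$, because the normalized weight concentrates at $t=1$. So there is a unique $\rho_\nu^*\in(0,1)$ with $e_\nu(\rho_\nu^*)=\theta$, and $\Phi(\rho)$ has the sign of $\rho+\rho_\nu^*$.

\begin{corollary}\label{critical}
Let $\rho_1>\rho_2$.
\begin{enumerate}
\item If $|\rho_2|<\rho_\nu^*$, each of the three orders is equivalent to the single inequality $\sigma_1^\nu\Phi(\rho_1)\le\sigma_2^\nu\Phi(\rho_2)$.
\item If $\rho_2\le-\rho_\nu^*$, none of the three orders holds, whatever $\sigma_1$ and $\sigma_2$ are.
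\end{enumerate}
Moreover, $\rho_\nu^*\to1$ as $\nu\downarrow1$, and $\rho_\nu^*\sim\frac{\pi+2}{2\pi}(2-\nu)$ as $\nu\uparrow2$.
\end{corollary}

\begin{proof}
The function $\Lambda$ is strictly decreasing, and $(t+\theta)b_\gamma(t)\ge0$, with strict inequality for $t>-\theta$. Hence
\begin{equation}\label{strict}
\sigma_2^\nu I_{\rho_2}(b_\gamma)<\Lambda(-\theta)\,\sigma_1^\nu I_{\rho_1}(b_\gamma).
\end{equation}

1. Necessity is contained in Theorem \ref{bivariate}. For sufficiency, let $g$ be the profile of a symmetric $F\in\cH_{ccx}$. We have $\Phi(\pm\rho_2)>0$ and $\max(g(1),g(-1))\ge0$. So \eqref{minor} or its reflection gives $I_{\rho_2}(g)\ge0$. We may therefore decrease $\sigma_2$ until $\sigma_2^\nu\Phi(\rho_2)=\sigma_1^\nu\Phi(\rho_1)>0$. Then \eqref{strict} with $\gamma=1$ gives $\Lambda(-\theta)>1$, so the crossing point satisfies $t_0>-\theta$. The first inequality in \eqref{case1} holds for either sign of $g(t_0)$, and $\int b\eta=0$. Thus $\int g\eta\ge0$.

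2. As $I_{\rho_2}(b_0)>0\ge I_{\rho_2}(b_1)$, there is a $\gamma$ with $I_{\rho_2}(b_\gamma)=0$. By \eqref{strict}, $I_{\rho_1}(b_\gamma)>0$, so $(\mathrm B_+)$ fails.

Finally, $e_\nu(\rho)$ is smooth on $[1,2]\times(-1,1)$, strictly increasing in $\rho$, and less than one. The first limit follows because $\theta\to1$. The second follows from the implicit function theorem, since $\theta\sim(2-\nu)/2$ and
\[
e_2'(0)=\frac{4\int_0^1t^2(1+t^2)^{-3}dt}{\int_0^1(1+t^2)^{-2}dt}=\frac{\pi}{\pi+2}.\qedhere
\]
\end{proof}

\subsection{A Risk Bound under Unknown Correlation}

Suppose that two risks have unit scales and an unknown correlation parameter. The next result gives the smallest spherical model that bounds the expectation of every integrable componentwise convex cost. By Theorem \ref{tail}, no such model with the same generator exists when \eqref{T} holds.

\begin{corollary}\label{inflate}
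Let $\sigma_1=1$ and $\Sig_2=\sigma^2\mathbf I$. Then $\Y_1\le_{ccx}\Y_2$ for every $\rho_1\in(-1,1)$ if and only if
\begin{equation}\label{factor}
\sigma^\nu\ge\frac1{2-\nu}\cdot\frac{\int_0^{\pi/2}\cos^\nu u\,du}{\int_0^{\pi/4}\cos^\nu u\,du}.
\end{equation}
\end{corollary}

\begin{proof}
By reflection it suffices to treat $\rho_1\ge0$. For $\rho_1=0$ the order holds as soon as $\sigma\ge1$, which follows from \eqref{factor}. For $\rho_1>0$, Corollary \ref{critical} and \eqref{weight} show that the order is equivalent to $EB(\A_1\U)\le\sigma^\nu EB(\U)$.

The tangent inequality $|t|^\nu\ge1+\nu(t-1)$ gives $\nu B(x,y)\le|x|^\nu+|y|^\nu$, with equality on the diagonal. Letting $\rho_1\to1$, we obtain
\[
\sup_{0<\rho_1<1}EB(\A_1\U)=\frac4{\nu\pi}\int_0^{\pi/2}\cos^\nu u\,du .
\]
On the other hand, $EB(\U)=\frac{4\theta}\pi\int_0^{\pi/4}\cos^\nu u\,du$. Since $\nu\theta=2-\nu$, the result follows.
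\end{proof}

\begin{example}
Since $\cos^{\nu-1}u$ is decreasing, the ratio of integrals in \eqref{factor} is at most its value $\sqrt2$ at $\nu=1$. For $\nu=3/2$ the right side is therefore at most $2^{3/2}$, and $\sigma=2$ is admissible. This proves \eqref{introex}.
\end{example}

\section{Concluding Remarks}\label{concl}

Under Assumption \ref{indep}, the finite variance hypothesis behind \eqref{criteria} can be weakened to \eqref{T} and no further. Two questions are not settled here. The first is the exact tail condition when the skewing term depends on $S$. The second is an explicit form of \eqref{H} beyond bivariate scale matrices with proportional diagonals. In those cases Theorem \ref{homog} is still an equivalence, but it involves the whole cone $\cH_\star$.

\appendix
\section{The proof of Remark \ref{examples}}

Suppose that \eqref{T} fails, and put $h(r)=E[S\min(1,S/r)]=(V(r)+T(r))/r$. This function is locally absolutely continuous. By \eqref{K}, almost everywhere,
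\[
h'(r)=-\frac{V(r)}{r^2}\ge-\frac K{K+1}\,\frac{h(r)}r .
\]
Hence $h(r)\ge h(1)r^{-K/(K+1)}$ for $r\ge1$. On the other hand, $h(r)\le r^{1-p}ES^p$ for $1\le p\le2$. Therefore $ES^p=\infty$ whenever $1+K/(K+1)<p<2$, which proves the first statement.

Under \eqref{power}, integration by parts gives $T(r)\sim\frac{\nu c_0}{\nu-1}r^{2-\nu}$ and $V(r)\sim\frac{\nu c_0}{2-\nu}r^{2-\nu}$. So \eqref{T} fails.

Finally, let $s_k=2^{k^2}$, and let $P(S=s_k)$ be proportional to $1/(k!\,s_k)$ for $k\ge1$. Then $ES<\infty$, and $ES^p=\infty$ for all $p>1$. Yet $T(s_k)/V(s_k)\le k!\sum_{j>k}1/j!\le1/k$, so \eqref{T} holds. \qed

\end{document}
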